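\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Parallel Algorithms for Generating Chung--Lu Networks\\ without Replicating the Degree Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chung--Lu (CL) model produces random networks from a sequence of weights, which act as expected degrees. For $n$ nodes, $m$ expected edges and $P$ processors, Alam and Khan generate such a network from sorted weights in $O(\frac{m+n}{P}+P)$ time and $O(n)$ space per processor. We consider a message-passing machine with unit-cost real arithmetic in which each processor starts with only $n/P$ weights, and we keep the usual assumption $\max_u w_u^2<\sum_u w_u$. We generate the exact CL distribution in $O(\frac{m+n}{P}+\log P)$ time and $O(\frac nP+\log P)$ working space per processor, with high probability, for weights in any order. This time is worst-case optimal in the model. For sorted weights and $O(\frac{m+n}{P}+\log P)$ space, we attain the same time while sending $\Ot(P+(mP)^{1/3})$ words in total. We prove that this volume is worst-case optimal up to logarithmic factors among exact, time-optimal algorithms with private randomness, when $m=\Omega(n)$ and $P$ lies between a large constant and a small multiple of $\sqrt m$.
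\end{abstract}

\section{Introduction}

Random networks with prescribed degrees serve as null models for observed networks and as inputs for testing graph algorithms. In the Chung--Lu (CL) model \cite{CL}, each node has a weight, and two nodes are joined with probability proportional to the product of their weights. The description of the model therefore grows with the network. A generator for a distributed-memory machine has to balance the work, and it also has to bring enough information about the weights to the processors that create the edges.

Miller and Hagberg \cite{MH} adapted the edge skipping of Batagelj and Brandes \cite{BB} to obtain a sequential $O(n+m)$ algorithm for sorted weights. Alam and Khan \cite{AK} parallelized it. Their main theorem gives $O(\frac{m+n}{P}+P)$ time with high probability, using $O(n)$ space per processor. This bound guarantees linear speedup only for $P=O(\sqrt{m+n})$, and the space does not decrease with $P$. Alam, Khan, Vullikanti and Marathe \cite{AKVM} later obtained $O(\frac mP+\Lambda+P)$ time and $O(\Lambda)$ space for degree sequences with $\Lambda$ distinct values. For general weights, $\Lambda$ can equal $n$.

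Logarithmic additive terms are known for directed Erd\H{o}s--R\'enyi graphs \cite{Funke} and for sampling subsets of an explicit list \cite{HS}. Penschuck et al.\ \cite[Sections 3.4 and 6.1]{Survey} outline a parallelizable method that applies to the CL model: group the pairs whose probabilities agree within a constant factor, sample uniformly in each group, and correct by rejection. We use their idea. Its rejection step needs the exact probability of each sampled pair. Used directly, it thus requires either access to all the weights or remote requests for every candidate edge. More recently, D'Angelo and Michielan \cite{DM} gave a sequential linear-time generator for the related Norros--Reittu model that needs no sorting.

In this paper each processor starts with $n/P$ weights, and all movement of weights is paid for. In the model of Section~\ref{sec:prelim}, and under the assumption $\max_uw_u^2<\sum_uw_u$ also made in \cite{AK}, we prove three results. The output distribution is always exact, and the upper bounds hold with high probability.
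\begin{itemize}
\item For weights in any order, $O(\frac{m+n}{P}+\log P)$ time and $O(\frac nP+\log P)$ space per processor suffice (Theorem~\ref{thm:unsorted}).
\item For sorted weights and any $M\ge\frac nP+\log P$, the same time is attained with $O(M)$ space per processor and $\Ot(Q+(mQ)^{1/3})$ words of total communication, where $Q=P+m/M$ (Theorem~\ref{thm:main}, the main theorem). If a processor has room for its share of the edges, the total is $\Ot(P+(mP)^{1/3})$ words. By comparison, replicating the weights moves $n(P-1)$ words, and fetching them for each candidate moves on the order of $m$ words.
\item For $m=\Omega(n)$, the time bound is worst-case optimal (Theorem~\ref{thm:timelb}). If moreover $P$ is between a large constant and a small multiple of $\sqrt m$, then every exact, time-optimal algorithm with private randomness sends $\Omega((mP)^{1/3}/\log n)$ words of $O(\log n)$ bits on some sorted input (Theorem~\ref{thm:commlb}).
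\end{itemize}

Section~\ref{sec:prelim} fixes the machine model. Section~\ref{sec:seq} defines the CL model and gives the sequential tools. Section~\ref{sec:par} presents and analyzes the parallel algorithms, Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:concl} concludes. Three auxiliary lemmas are proved in the Appendix.

\section{Preliminaries and Notations}\label{sec:prelim}

The nodes are $0,\dots,n-1$, and the processors are $0,\dots,P-1$. We assume that $P$ divides $n$, which can be arranged by appending nodes of weight zero. Processor $i$ initially knows $n$, $P$ and the weights $w_u$ with $in/P\le u<(i+1)n/P$.

The processors are synchronous and have private memories and independent private sources of randomness. In one step a processor performs one local operation, sends one word to any processor, takes one word from its receive buffer, or outputs one edge. As in MPI, messages carry tags by which they can be selected. The local operations are those used for edge skipping in \cite{BB,MH,AK}, together with the exponential: real arithmetic, comparison, floor, $\ln$, $\exp$, and drawing a uniform number from $(0,1)$. \emph{Space} includes the receive buffer but not the output, which is write-only. The \emph{volume} of a run is the total number of words sent. If the weights are fixed-point numbers with $O(\log n)$ bits, every word sent by our algorithms has $O(\log n)$ bits.

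Sums, broadcasts and prefix sums of vectors of length $\ell$, with one vector per processor, take $O(\ell+\log P)$ time, $O(\ell)$ space and $O(\ell P)$ volume on a pipelined tree \cite{ST}. Any associative operation may replace addition. In particular, a barrier takes $O(\log P)$ time.

We write $\log$ for $\log_2$, and $\Ot$ hides a fixed power of $\log n$. A bound holds \emph{with high probability} (w.h.p.) if, for every fixed $c$, it holds with probability at least $1-n^{-c}$, with a hidden constant depending on $c$. We use the Chernoff bound in the following form: a Poisson variable, or a sum of independent variables with values in $[0,2]$, is $O(\mu+\log n)$ w.h.p., where $\mu$ is its mean. All our union bounds are over polynomially many events.

\section{Chung--Lu Model and Sequential Sampling}\label{sec:seq}

The input consists of weights $w_u\ge0$ with sum $S$ and $\max_uw_u^2<S$. Put $x_u=w_u/\sqrt S$. In the CL model each pair $u<v$ is an edge independently with probability $p_{uv}=x_ux_v$, and $m=\sum_{u<v}p_{uv}$. An algorithm is \emph{exact} if, on every input, it almost surely halts without outputting any edge twice, and its output has this distribution. We abbreviate
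\[
T=\frac{m+n}{P}+\log P,\qquad M_0=\frac nP+\log P .
\]
Note that $M_0\ge\log(n/P)+\log P=\log n$.

\textbf{Weight Classes.} Let $L=\lceil2\ln n\rceil$. The \emph{class} of node $u$ is $a(u)=\min\{\lfloor-\ln x_u\rfloor,L\}$, with $a(u)=L$ if $w_u=0$. Let $n_a$ be the size of class $a$, and set
\[
\bar x_u=e^{-a(u)}\ge x_u,\qquad X=\sum_u\bar x_u=\sum_{a=0}^Ln_ae^{-a}.
\]
By Lemma~\ref{lem:X} in the Appendix,
\begin{equation}\label{eq:X}
X\le n,\qquad m\le X^2=O(m+1).
\end{equation}
Both of our algorithms make each ordered pair $(u,v)$ a \emph{candidate} independently with probability $\bar x_u\bar x_v$. They keep each candidate independently with probability $(x_u/\bar x_u)(x_v/\bar x_v)$, and output the kept candidates with $u<v$. Any algorithm that does this is exact. In a range of pairs with a common probability, geometric skips \cite{BB} list the candidates in order, in constant time per candidate plus constant time per range.

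\textbf{Sampling with Few Queries.} The second algorithm must decide which candidates to keep while reading very few weights. For this it uses the next lemma. A non-decreasing list $f_1,\dots,f_N$ is accessed by \emph{value queries}, which return $f_i$ for a given $i$, and \emph{rank queries}, which return $|\{i:f_i\le y\}|$ for a given $y$. A \emph{batch} is a set of queries asked together.

The proof decomposes the list over dyadic intervals, as Choi and Li \cite{ChoiLi} do to simulate samples from a monotone density. Each interval then has a Poisson law, which we write as a mixture whose main component is known without a query. This is the classical composition method \cite{Devroye}.

\begin{lemma}\label{lem:sampler}
Let $1\le N\le n^2$ and $0\le f_1\le\dots\le f_N\le1$. Put $\varepsilon=\sqrt{f_N}-\sqrt{f_1}$ and $k=1+\lfloor(N\varepsilon^2)^{1/3}\rfloor$. Given $N$ and $n$, a processor can generate independent Poisson variables with means exactly $f_1,\dots,f_N$ using five batches of queries. W.h.p.\ it makes $O(k\log n)$ queries and takes $O(N+k\log n)$ time.
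\end{lemma}

\begin{proof}
The first batch reads $f_1$ and $f_N$. The second asks for the ranks of $(\sqrt{f_1}+j\varepsilon/k)^2$ for $0<j<k$. Cut the list at these ranks and also after every $\lceil N/k\rceil$ entries. This gives fewer than $2k$ nonempty \emph{pieces}. The third batch reads the first and last value of each piece. The pieces are then treated independently, and they share the last two batches.

Consider a piece $g_0\le\dots\le g_{\nu-1}$, and let $\delta=\sqrt{g_{\nu-1}}-\sqrt{g_0}$. Then
\[
\nu\delta^2\le(N/k+1)\,\varepsilon^2/k^2\le2 .
\]
If $g_0\le2/\nu$, all values in the piece are at most $8/\nu$. Put $\Poi(8/\nu)$ points on each position, read the values at the occupied positions, and retain each point at position $i$ with probability $g_i\nu/8$. The retained counts have the required law. The number of queries is at most the number of points, which is $\Poi(8)$.

Now suppose $g_0>2/\nu$. Then $\delta<\sqrt{g_0}$, so
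\begin{equation}\label{eq:D}
D:=g_{\nu-1}-g_0=\delta(2\sqrt{g_0}+\delta)\le5\sqrt{g_0/\nu}.
\end{equation}

\emph{Decomposition.} Let $H=\lceil\log\nu\rceil+1$ and $[i]_j=2^j\lfloor i/2^j\rfloor$. For $0\le j<H$, the \emph{intervals of level $j$} are the sets of integers $I=[t,t+2^j)\cap[0,\nu)$, where $0\le t<\nu$ and $2^j$ divides $t$. Intervals of different levels count as different, and there are $O(\nu)$ in all. For such an $I$ let $t'=[t]_{j+1}$ and define
\[
\Gamma_I=[g_{t'},g_t),\qquad \Delta_I=g_t-g_{t'},\qquad \lambda_I=|I|g_0/H,\qquad \eta_I=|I|\Delta_I .
\]
The set $\Gamma_I$ is empty unless $t$ is an odd multiple of $2^j$, in which case $t'=t-2^j$. Hence the sets $\Gamma_I$ of one level are disjoint subsets of $[g_0,g_0+D)$. Telescoping along $[i]_0=i,[i]_1,\dots,[i]_H=0$ gives
\[
g_i=\sum_{I\ni i}(g_0/H+\Delta_I).
\]
It therefore suffices to draw independent $Y_I\sim\Poi(\lambda_I+\eta_I)$ and to place $Y_I$ points independently and uniformly in $I$. The processor knows $\lambda_I$ but not $\eta_I$.

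\emph{The known component.} Let $\tau=2\sqrt{\ln n}$, and let $R_\lambda$ be the law $\Poi(\lambda)$ conditioned on being at least $\lambda-\tau\sqrt\lambda$. By \eqref{eq:D}, we have $\eta_I/\sqrt{\lambda_I}=\Delta_I\sqrt{|I|H/g_0}\le5\sqrt H$. For $I$ of level $j$ this gives
\[
\frac{\tau\eta_I}{\sqrt{\lambda_I}}+\frac{\eta_I^2}{2\lambda_I}\le\rho_j\Delta_I,
\qquad\text{where }\ \rho_j=(\tau+3\sqrt H)\sqrt{2^jH/g_0}.
\]
Put $\pi_I=(1-n^{-2})e^{-\rho_j\Delta_I}<1$. Lemma~\ref{lem:dom} in the Appendix shows that $\Poi(\lambda_I+\eta_I)\ge\pi_IR_{\lambda_I}$ pointwise. Thus
\[
R'_I=\frac{\Poi(\lambda_I+\eta_I)-\pi_IR_{\lambda_I}}{1-\pi_I}
\]
is a probability distribution.

\emph{Choosing the component.} For each level $j$, draw an independent Poisson process of rate $\rho_j$ on $[g_0,g_0+D)$. \emph{Flag} an interval $I$ of level $j$ if $\Gamma_I$ contains a point of this process. In addition, flag each interval independently with probability $n^{-2}$. Since the $\Gamma_I$ of a level are disjoint, the flags are independent, and $I$ is unflagged with probability exactly $\pi_I$.

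The fourth batch asks for the rank of each point $y$. This gives the index $r$ with $g_{r-1}\le y<g_r$. We have $y\in\Gamma_I$ if and only if $t'<r\le t$, so the interval flagged by $y$, if any, is found in constant time. The fifth batch reads $g_{t'}$ and $g_t$ for each flagged interval. Draw $Y_I$ from $R'_I$ if $I$ is flagged, and from $R_{\lambda_I}$ otherwise. The $Y_I$ are then independent and have the required laws.

\emph{Cost.} By \eqref{eq:D} and $2^H<4\nu$, the expected number of points in the Poisson processes of one piece is
\[
\sum_{j<H}\rho_jD\le5(\tau+3\sqrt H)\sqrt H\sum_{j<H}\sqrt{2^j/\nu}=O(\log n).
\]
The expected number of additional flags in all pieces is $O(N/n^2)=O(1)$. By the Chernoff bound, there are $O(k\log n)$ queries w.h.p. The normalizing constant of $R_{\lambda_I}$ takes $O(1+\lambda_I)$ time to compute. Then $Y_I$ is drawn by inversion in $O(1+Y_I)$ time, using the recurrence for Poisson probabilities. Over all pieces, $\sum_I\lambda_I\le N$, and $\sum_IY_I$ is Poisson with mean at most $N$. The time bound follows.
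\end{proof}

\section{Parallel Algorithms for the CL Model}\label{sec:par}

Both algorithms begin by computing $S$ and the class of each node. A sum and a prefix sum on the vectors of local class counts then give every processor the numbers $n_0,\dots,n_L$. They also give each node an \emph{address} $(a,i)$, where $a$ is its class and $0\le i<n_a$ is its position in that class. This setup takes $O(n/P+L+\log P)=O(M_0)$ time and space, and has volume $\Ot(P)$. Two tasks remain:
\begin{itemize}
\item dividing the candidates evenly among the processors;
\item deciding which candidates to keep without overloading any processor that stores weights.
\end{itemize}
Our partitions depend only on the class sizes, so each processor finds its own boundaries. This removes the exchange of boundaries that causes the term $P$ in \cite{AK}.

\subsection{Diagonal Partitioning for Unsorted Weights}

The first algorithm fetches both weights of every candidate. It stores heavy nodes in several copies to spread the requests. To save space it works in rounds, each of which handles a set of diagonals chosen so that the requests are balanced within that round.

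\textbf{The Directory.} Each node $u$ of class $a$ receives $r_a=\lceil ne^{-a}/X\rceil$ copies of its record $(u,w_u)$. The total number of copies is $\sum_an_ar_a\le2n$. They are stored in an array of $2n$ slots, of which each processor holds $2n/P$ consecutive ones. The copies for address $(a,i)$ occupy the $r_a$ slots starting at $ir_a+\sum_{b<a}n_br_b$. With a local table of size $O(L)$, a processor locates any copy in constant time.

To build the array, send each record to its first slot. Every processor sends $n/P$ records and receives at most $2n/P$. Then fill the other slots by local scans and one prefix operation that propagates the last nonempty slot. This takes $O(M_0)$ time and space. Heavy items are spread in a similar way in \cite{HS}.

\textbf{The Rounds.} Define
\[
B=\left\lceil\frac{X^2}{PM_0}\right\rceil,\qquad n'_b=\left\lceil\frac{n_b}{B}\right\rceil,\qquad X'=\sum_bn'_be^{-b}\le\frac XB+2 .
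\]
A \emph{cell} is a tuple $(a,b,i,l)$ with $0\le i<n_a$ and $0\le l<n'_b$. In round $t\in\{0,\dots,B-1\}$ it represents the ordered pair of addresses
\[
\bigl((a,i),(b,j)\bigr),\qquad j=lB+((t-i)\bmod B).
\]
It is \emph{void} in that round if $j\ge n_b$. Every ordered pair of nodes is represented exactly once, namely with $t=(i+j)\bmod B$ and $l=\lfloor j/B\rfloor$.

\textbf{Finding the Partition.} As in \cite{AK}, we partition by cumulative cost. List the class pairs $(a,b)$ along a line in lexicographic order. Each class pair occupies a header of length $1$, followed by its cells in lexicographic order, each of length $e^{-a-b}$. By \eqref{eq:X}, the total length is
\begin{equation}\label{eq:Z}
Z=(L+1)^2+XX'\le(L+1)^2+PM_0+2n=O(PM_0).
\end{equation}
Processor $p$ takes the cells whose left ends lie in $[pZ/P,(p+1)Z/P)$. The class pairs with first coordinate $a$ have total length $L+1+n_ae^{-a}X'$. A boundary is therefore found in $O(L)$ time by a scan over $a$, a scan over $b$ and a division.

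\begin{algorithm}[ht]
\caption{Diagonal partitioning, as run by each processor}\label{alg:A}
\begin{algorithmic}[1]
\State Run the setup, build the directory, and find the local range of cells
\For{$t=0$ to $B-1$}
\State Select each local cell $(a,b,i,l)$ with probability $e^{-a-b}$; discard the void ones
\State For each selected cell, request an independent uniform copy of each of its two records
\State Barrier; answer all requests received; barrier; receive the answers
\State Output each selected pair $(u,v)$ having $u<v$ with probability $x_ux_v/(\bar x_u\bar x_v)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unsorted}
For weights in any order with $\max_uw_u^2<S$, Algorithm~\ref{alg:A} is exact. W.h.p.\ it takes $O(\frac{m+n}{P}+\log P)$ time and $O(\frac nP+\log P)$ space per processor.
\end{theorem}

\begin{proof}
Each ordered pair is represented once and is selected independently with probability $\bar x_u\bar x_v$, so the algorithm is exact.

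Fix a round. Because of the headers, the range of a processor meets at most $Z/P+2$ class pairs. The probabilities of its cells sum to at most $Z/P+1$. By \eqref{eq:Z}, the Chernoff bound and $M_0\ge\log n$, it selects its cells and sends its requests in $O(M_0)$ time w.h.p.

Next we count the requests it receives. Fix a node of class $a$ and a class $b$. In this round the node is the first member of at most $n'_b$ pairs whose other member has class $b$. It is also the second member of at most $n'_b$ such pairs. In both cases the reason is that the position of the other member is prescribed modulo $B$. The expected number of requests for this node is thus at most $2e^{-a}X'$. For each of its copies the expectation is at most $2e^{-a}X'/r_a\le2XX'/n$. A processor holds at most $2n/P$ copies, so it expects at most $4XX'/P=O(M_0)$ requests. Each cell contributes $0$, $1$ or $2$ of these, independently of the other cells. Hence it receives $O(M_0)$ requests w.h.p.

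By a union bound, every round takes $O(M_0)$ time and space on every processor w.h.p., including the barriers. The space is reused between rounds. The total time is $O(BM_0)=O(X^2/P+M_0)=O(T)$.
\end{proof}

\subsection{Tile Partitioning for Sorted Weights}

Algorithm~\ref{alg:A} sends a few words for every candidate. We now assume, as \cite{AK} does, that $w_0\ge\dots\ge w_{n-1}$, and we remove most of this traffic. Each class is now an interval of nodes whose ends are known to all processors.

\textbf{Answering Queries in Parallel.} A \emph{global value query} asks for $w_u$. A \emph{global rank query} asks for $|\{u:w_u\ge\theta\}|$. For fixed-point weights, $\theta$ can be rounded up to their precision without changing the answer. Many queries may concern the weights of one processor, so duplicates have to be combined.

\begin{lemma}\label{lem:queries}
Suppose the weights are sorted, and the processors hold $q$ global queries in total and at most $h$ each. All of them can be answered in $O(n/P)+\Ot(h+1)$ time and space per processor, with volume $\Ot(q+P)$.
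\end{lemma}

\begin{proof}
Consider value queries first. Label each query with its origin, number the queries by a prefix sum, and spread them evenly. After padding with dummies, each processor has $\lceil q/P\rceil\le h$ of them. Sort them by node, using Batcher's network of depth $O(\log^2P)$ with each comparator replaced by merging and splitting two sorted lists \cite[Section 5.3.4]{Knuth}. Send only the first query for each node to the processor storing that weight. Copy its answer to the duplicates by a prefix operation, and return all answers to their origins. Barriers separate these phases. The volume is $\Ot(q+P)$. The time and space are $\Ot(h+1)+O(z)$, where $z\le n/P$ is the largest number of distinct weights requested from one processor.

A rank query is answered by binary search. Start with $r=0$. For $j=\lfloor\log n\rfloor,\dots,0$, add $2^j$ to $r$ if $r+2^j\le n$ and $w_{r+2^j-1}\ge\theta$. Step $j$ of all the searches forms one set of value queries. Every index in this set is congruent to $2^j-1$ modulo $2^{j+1}$, so for this step $z\le1+n/(2^{j+1}P)$. These bounds sum to $O(n/P+\log n)$.
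\end{proof}

\textbf{Finding the Tiles.} Let $M\ge M_0$ be a space parameter, and put $s=\lceil\sqrt{P+X^2/M}\,\rceil$. Assign node $u$ to \emph{band} $\lfloor(s/X)\sum_{v<u}\bar x_v\rfloor$. The $s$ bands are intervals, possibly empty, and $\sum\bar x_u\le X/s+1$ over each band. The ends of a band can be computed from the class sizes in $O(L)$ time.

A \emph{tile} is a product of two bands. A \emph{segment} is a nonempty intersection of a band and a class, and a \emph{block} is a product of two segments. There are at most $s+L$ segments. Each tile consists of at most $(L+1)^2$ blocks, and the candidate probability is constant on each block. In a round, every processor handles at most one tile.

\textbf{Testing the Candidates.} A candidate $(u,v)$ undergoes two independent tests and is kept if it passes both. It passes the \emph{row test} with probability $x_u/\bar x_u$ and the \emph{column test} with probability $x_v/\bar x_v$.

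We describe the row tests of a block $I\times J$. Let $u_1\le\dots\le u_N$ be the first coordinates of its candidates, with repetitions, and let $a$ be the class of $I$. If $a=L$, read each $w_{u_i}$ and perform the test directly. If $a<L$, the numbers
\[
f(u)=\ln(\bar x_u/x_u)=-a-\ln x_u
\]
lie in $[0,1)$ and are non-decreasing on the class. Apply Lemma~\ref{lem:sampler} to the list $f(u_1),\dots,f(u_N)$, and let a candidate pass if its Poisson variable is zero. Given the candidates, these events are independent and have probabilities $e^{-f(u_i)}=x_{u_i}/\bar x_{u_i}$.

A value query to this list is a global value query. A rank query at $y$ is a global rank query at $\theta=\sqrt S\,e^{-a-y}$, followed by a local binary search in $u_1,\dots,u_N$. The column tests are performed in the same way with fresh randomness, after sorting the candidates by their second coordinates.

\begin{algorithm}[ht]
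\caption{Tile partitioning, as run by processor $p$}\label{alg:B}
\begin{algorithmic}[1]
\State Run the setup and compute $s$
\For{$t=0$ to $\lceil s^2/P\rceil-1$}
\State Find the blocks of tile number $tP+p$ (none if $tP+p\ge s^2$)
\State Generate the candidates of each block, and list them in row order and in column order
\State Run all row and column tests together, answering each of the five batches by Lemma~\ref{lem:queries}
\State Output the candidates $(u,v)$ with $u<v$ that passed both tests
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let the weights be non-increasing with $\max_uw_u^2<S$. Let $M\ge\frac nP+\log P$ and $Q=P+m/M$. There is an exact algorithm that w.h.p.\ takes $O(\frac{m+n}{P}+\log P)$ time, uses $O(M)$ space per processor, and has volume
\[
\Ot\bigl(Q+(mQ)^{1/3}\bigr).
\]
In particular, with $O(\frac{m+n}{P}+\log P)$ space per processor, the volume is $\Ot(P+(mP)^{1/3})$.
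\end{theorem}

\begin{proof}
By \eqref{eq:X}, replacing $M$ with $\min\{M,M_0+X^2/P\}$ at most doubles $Q$. We may therefore assume $M=O(T)$.

Let $c_0$ be a sufficiently large absolute constant. If $M<\log^{c_0}n$, use Algorithm~\ref{alg:A}. Its volume is at most $P$ times its running time, which gives $O(m+n+P\log P)$ w.h.p. This is $\Ot(Q)$, because $n\le PM$ and $m\le QM$.

If $M\ge\log^{c_0}n$, use Algorithm~\ref{alg:B}. The blocks partition the ordered pairs, and given the candidates, all tests are independent and have the required probabilities. So the algorithm is exact. The estimates below hold simultaneously w.h.p.

\emph{Volume.} By \eqref{eq:X}, we have $Q\le s^2=O(Q)$. The expected number of candidates in a tile is at most $(X/s+1)^2\le2X^2/s^2+2$. This is both $O(M)$ and $O(m/Q+1)$. Hence every tile has at most $N^*$ candidates, for a bound $N^*$ that is both $O(M)$ and $O(m/Q+\log n)$.

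The expected number of candidates with an endpoint of class $L$ is at most $2n^2e^{-L}\le2$. Their direct tests thus make $O(\log n)$ queries in total.

For a segment $I$ of class less than $L$, let $\varepsilon_I=\max_{u\in I}\sqrt{f(u)}-\min_{u\in I}\sqrt{f(u)}$. On each such class $\sqrt f$ is monotone with values in $[0,1]$, so $\sum_I\varepsilon_I\le L$. H\"older's inequality gives
\[
\sum_I\varepsilon_I^{2/3}\le(s+L)^{1/3}L^{2/3}.
\]
By Lemma~\ref{lem:sampler}, the row tests of a block $I\times J$ make $\Ot(1+(N^*\varepsilon_I^2)^{1/3})$ queries. Summing over all blocks, and doing the same for the column tests, bounds the number of queries by
\[
\Ot\Bigl((s+L)^2+(s+L)^{4/3}(N^*)^{1/3}\Bigr)
=\Ot\Bigl(Q+Q^{2/3}(m/Q+1)^{1/3}\Bigr)=\Ot\bigl(Q+(mQ)^{1/3}\bigr).
\]
There are $O(Q/P)$ rounds. The additive terms $\Ot(P)$ from Lemma~\ref{lem:queries} and from the barriers therefore total $\Ot(Q)$. This proves the volume bound.

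\emph{Time and space.} By Lemma~\ref{lem:sort} in the Appendix, generating and ordering the candidates of a tile takes $O(M+L^2\log n)$ time. By Lemma~\ref{lem:sampler}, its tests make $\Ot(M^{1/3})$ queries and take $O(M)+\Ot(M^{1/3})$ local time, including the binary searches. By Lemma~\ref{lem:queries}, the queries of a round are answered in $O(n/P)+\Ot(M^{1/3})$ time. For large enough $c_0$, all these bounds are $O(M)$. A round thus takes $O(M)$ time and space, and the space is reused. The total time is $O(MQ/P)=O(M+m/P)=O(T)$.
\end{proof}

Since $m\le n^2$, we have $(mP)^{1/3}\le P(n/P)^{2/3}$. With space $O(T)$, the average processor therefore sends $\Ot((n/P)^{2/3})$ words, however dense the network is.

\section{Lower Bounds}\label{sec:lb}

In this section $n$ is sufficiently large and $d$ is an integer with $1\le d\le n/64$. All inputs used are sorted and satisfy $\max_uw_u^2<S$ and $m=\Theta(dn)$. Both bounds concern weights distributed as in Section~\ref{sec:prelim}. They do not apply if all weights are given to all processors free of charge.

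\textbf{Running Time.} We bound the speed at which a change in one weight can spread, in the manner of \cite{CDR}.

\begin{theorem}\label{thm:timelb}
Suppose an exact algorithm halts within $t$ steps with probability at least $2/3$ on every sorted integer input with $dn\le S\le2dn$. Then $t=\Omega(dn/P+\log n)$, and hence $t=\Omega(\frac{m+n}{P}+\log P)$.
\end{theorem}

\begin{proof}
On the input $w=(d,\dots,d)$, the network has $\Omega(dn)$ edges with probability $1-o(1)$. Hence $Pt=\Omega(dn)$.

Let $w'$ be obtained by raising $w_0$ to $\Delta=\lfloor\sqrt{dn}\rfloor\ge8d$. The sum of $w'$ exceeds $\Delta^2$. The expected degree of node $0$ is at most $\Delta/8$ under $w$ and at least $\Delta-1$ under $w'$. Run the algorithm on both inputs with the same randomness. By Chernoff bounds, with positive probability both runs halt within $t$ steps and the two degrees of node $0$ differ by at least $\Delta/4$.

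Call a processor \emph{affected} once its memory or buffer has differed between the runs. Initially only processor $0$ is affected. Another processor becomes affected only when an affected processor sends it a word in one of the two runs. So the number of affected processors at most triples in each step. Unaffected processors output the same edges in both runs, and every processor outputs at most $t$ edges in each run. Thus $t\,3^t\ge\Delta/4=\Omega(\sqrt n)$.
\end{proof}

\textbf{Communication Volume.} We hide $K$ bits in a sorted sequence, as in lower bounds for estimating monotone densities \cite{Birge}. A processor responsible for a $1/P$ fraction of the pairs needs about $K/\sqrt P$ of these bits to know their probabilities. This area argument resembles those for matrix multiplication \cite{ITT}. However, the assignment of pairs may depend on the input and the randomness, and Lemma~\ref{lem:sampler} shows that a processor can sample exactly without knowing the probabilities. The proof allows for both.

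\begin{theorem}\label{thm:commlb}
For every $\kappa\ge1$ there is a constant $A$ such that the following holds whenever $A\le P\le\sqrt{dn}/A$. Consider an exact algorithm with private randomness whose messages have $O(\log n)$ bits. Suppose that on every sorted input with $O(\log n)$-bit weights in $[d,2d]$, with probability at least $1/2$, it both halts within $\kappa dn/P$ steps and sends at most $C$ words. Then
\[
C=\Omega\bigl((mP)^{1/3}/\log n\bigr),
\]
where the hidden constant depends on $\kappa$ and on the message length.
\end{theorem}

In this range $T=\Theta(dn/P)$, so the last bound of Theorem~\ref{thm:main} is matched up to logarithmic factors.

\begin{proof}
Put $t=\kappa dn/P$ and $p_0=d/n$. Let $K$ be the largest power of two not exceeding $(dn)^{1/3}P^{-1/6}$. Then $A^{2/3}\sqrt P/2\le K\le n/2$. Let $h=\lfloor n/(2K)\rfloor\ge n/(4K)$.

\emph{Step 1: the inputs.} Divide the first $2hK$ nodes into consecutive \emph{groups} $1,\dots,K$ of $2h$ nodes each. Define
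\[
\beta_j=d\Bigl(2-\frac{2j-1}{2K}\Bigr),\qquad
\delta_j=\begin{cases}d/(2K)&j\le K/2,\\ d/(8K)&j>K/2.\end{cases}
\]
For $z\in\{0,1\}^K$, give the first $h$ nodes of group $j$ weight $\beta_j+z_j\delta_j$, and its last $h$ nodes weight $\beta_j-z_j\delta_j$. All remaining nodes have weight $d$. These weights are sorted multiples of $1/(8K)$ in $[d,2d]$, and $S$ does not depend on $z$.

Let $F$ be the set of pairs $uv$ with $u$ in the first half of a group $j\le K/2$ and $v$ in the first half of a group $j'>K/2$. Then $|F|\ge n^2/64$, and $p_{uv}\ge p_0/2$ on $F$. Changing $z_{j'}$ changes $w_uw_v$ by an amount between $d^2/(8K)$ and $d^2/(4K)$. Changing $z_j$ changes it by at least $d^2/(2K)$. So the four values of $w_uw_v$ are pairwise at least $d^2/(8K)$ apart. Since $\sqrt{w_uw_v}\le2d$ and $S\le2dn$, the four values of $\sqrt{p_{uv}}$ are pairwise at least
\[
\sigma=\sqrt{p_0}/(46K)
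\]
apart.

\emph{Step 2: fixing a transcript.} A \emph{transcript} lists the time, sender, recipient and content (including the tag) of every word sent. For runs of at most $t$ steps and $C$ words there are at most $2^\ell$ transcripts, where $\ell=O((C+1)\log n)$. For each $z$ we can therefore fix such a transcript $\Pi(z)$ for which the event
\[
\mathcal E_z=\{\text{the run on input $z$ halts within $t$ steps and has transcript }\Pi(z)\}
\]
has probability at least $2^{-\ell-1}$.

The \emph{view} $V_i(z)$ of processor $i$ consists of its input weights and the entries of $\Pi(z)$ in which it is the sender or recipient. By induction on time, $\mathcal E_z$ occurs if and only if each processor, when fed the incoming words in its view, sends exactly the outgoing words in its view and halts within $t$ steps. The condition for processor $i$ involves only $V_i(z)$ and its own randomness. This is the usual rectangle property \cite{KN}. Given $\mathcal E_z$, the outputs of the processors are thus independent, and the output law of processor $i$ is a function of $V_i(z)$.

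Let $q^i_{uv}$ be the conditional probability that processor $i$ outputs $uv$. Then $\sum_{uv}q^i_{uv}\le t$. No edge is output twice, so by independence at most one $i$ has $q^i_{uv}>0$. Hence $q_{uv}=\sum_iq^i_{uv}$ is the conditional probability of the edge $uv$.

The conditional law of the network has relative entropy at most $\ln(1/\Pr[\mathcal E_z])\le\ell+1$ with respect to the CL law. The CL law is a product measure, so this also bounds the sum of the relative entropies of the single edges. The term for edge $uv$ is at least $(\sqrt{q_{uv}}-\sqrt{p_{uv}})^2$. Therefore, for every $z$,
\begin{equation}\label{eq:hell}
\sum_{uv\in F}\bigl(\sqrt{q_{uv}}-\sqrt{p_{uv}}\bigr)^2\le\ell+1 .
\end{equation}

\emph{Step 3: what the processors know.} Now choose $z$ uniformly, and let $\mathrm H$ denote entropy in bits. Each word appears in at most two views. Encode the words in a view by a prefix-free code with $O(\log n)$ bits per word and one terminating bit. The input weights of a processor are determined by the bits $z_j$ of the groups that meet its nodes, and there are at most $K+P$ such incidences in total. Hence $\sum_i\mathrm H(V_i)\le O(C\log n)+K+2P$.

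Say that processor $i$ with view $y$ \emph{knows} group $j$ if $\mathrm H(z_j\mid V_i=y)\le1/2$. Let $k_i$ be the number of groups it knows. Since the bits $z_j$ are independent,
\[
\E k_i\le2\sum_j\bigl(1-\mathrm H(z_j\mid V_i)\bigr)\le2\bigl(\mathrm H(z)-\mathrm H(z\mid V_i)\bigr)\le2\,\mathrm H(V_i).
\]
Consequently,
\begin{equation}\label{eq:know}
\sum_i\E k_i\le O(C\log n)+2K+4P .
\end{equation}

Processor $i$ \emph{claims} $uv\in F$ if $q^i_{uv}\ge p_0/8$. A pair is claimed by at most one processor, and a processor claims at most $8t/p_0$ pairs. A pair is \emph{informed} if it is claimed by a processor that knows both of its groups. The number $W$ of informed pairs satisfies
\begin{equation}\label{eq:W}
W\le\sum_i\min\{8t/p_0,\ (hk_i)^2\}\le\sum_ihk_i\sqrt{8t/p_0}\le\frac{n^2}{K}\sqrt{\frac{2\kappa}{P}}\sum_ik_i .
\end{equation}

\emph{Step 4: the other pairs.} An unclaimed pair has $q_{uv}<p_0/8$ and $p_{uv}\ge p_0/2$. It contributes at least $p_0/8\ge\sigma^2/40$ to \eqref{eq:hell}.

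Next, condition on a view $V_i=y$ in which processor $i$ claims $uv$ but does not know both groups. The view fixes $q_{uv}=q^i_{uv}$. A bit of entropy greater than $1/2$ takes each value with probability at most $9/10$. Thus each of the four values of $\sqrt{p_{uv}}$ has conditional probability at most $9/10$. At most one of them is at distance less than $\sigma/2$ from $\sqrt{q_{uv}}$. The conditional expected contribution of $uv$ is therefore at least $\sigma^2/40$.

Taking expectations in \eqref{eq:hell} now gives
\[
\ell+1\ge\frac{\sigma^2}{40}\Bigl(\frac{n^2}{64}-\E W\Bigr).
\]
If $\E W\le n^2/128$, then $\ell+1=\Omega(dn/K^2)=\Omega((dnP)^{1/3})$. Otherwise \eqref{eq:W} gives $\sum_i\E k_i\ge K\sqrt P/(128\sqrt{2\kappa})$. We have $K\le K\sqrt P/\sqrt A$ and $P\le2K\sqrt P/A^{2/3}$. For large $A$, the term $2K+4P$ in \eqref{eq:know} is thus at most half of this lower bound, and $C\log n=\Omega(K\sqrt P)=\Omega((dnP)^{1/3})$. In both cases $(C+1)\log n=\Omega((mP)^{1/3})$, which proves the theorem for large $n$.
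\end{proof}

\section{Conclusion}\label{sec:concl}

CL networks can be generated exactly in optimal parallel time while each processor stores only $O(n/P+\log P)$ words. For sorted weights, with enough space to hold the edges, the total communication can also be reduced to $\Ot(P+(mP)^{1/3})$ words. In the range of Theorem~\ref{thm:commlb}, no exact, time-optimal algorithm with private randomness improves on this by more than logarithmic factors. These results are theoretical: we have not implemented the algorithms or optimized the logarithmic factors. We do not know the optimal volume when $M$ is much smaller than $m/P$, or when the processors share randomness.

\section*{Appendix}

\begin{lemma}\label{lem:X}
We have $X\le n$ and $m\le X^2=O(m+1)$.
\end{lemma}

\begin{proof}
The first two inequalities follow from $x_u\le\bar x_u\le1$. Also $\bar x_u\le ex_u+n^{-2}$ and $\sum_ux_u=\sqrt S$, so $X\le e\sqrt S+1$. Finally, $2m=S-\sum_ux_u^2\ge S-\sqrt S$. This is at least $S/2$ when $S\ge4$, so $S\le4m+4$ in all cases.
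\end{proof}

\begin{lemma}\label{lem:dom}
Let $\lambda,\tau>0$ and $\eta\ge0$. Let $R_\lambda$ be the law $\Poi(\lambda)$ conditioned on being at least $\lambda-\tau\sqrt\lambda$. Then, pointwise,
\[
\Poi(\lambda+\eta)\ \ge\ \bigl(1-e^{-\tau^2/2}\bigr)\exp\Bigl(-\frac{\tau\eta}{\sqrt\lambda}-\frac{\eta^2}{2\lambda}\Bigr)R_\lambda .
\]
\end{lemma}

\begin{proof}
It suffices to consider integers $y\ge0$ with $y\ge\lambda-\tau\sqrt\lambda$. Using $r-r^2/2\le\ln(1+r)\le r$ with $r=\eta/\lambda$, we get
\[
\ln\frac{\Poi(\lambda+\eta)(y)}{\Poi(\lambda)(y)}
=-\eta+y\ln(1+r)
\ge-\eta+(\lambda-\tau\sqrt\lambda)\ln(1+r)
\ge-\frac{\eta^2}{2\lambda}-\frac{\tau\eta}{\sqrt\lambda}.
\]
By the Chernoff bound for the lower tail, the conditioning event has probability at least $1-e^{-\tau^2/2}$. Hence $\Poi(\lambda)(y)\ge(1-e^{-\tau^2/2})R_\lambda(y)$.
\end{proof}

\begin{lemma}\label{lem:sort}
If a block $I\times J$ has $\mu$ candidates in expectation, they can be generated and listed both in row order and in column order in $O(\mu+\log n)$ time w.h.p.
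\end{lemma}

\begin{proof}
Skipping produces the candidates in row order within this time. For column order, distribute them into buckets of $h=\lceil|J|/(\mu+1)\rceil$ consecutive columns. There are at most $\mu+2$ buckets. If $h=1$, we are done.

Otherwise $h\le2|J|/(\mu+1)$, so the bucket sizes $Y_j$ are independent binomial variables with means at most $2$. In particular $\Pr[Y_j=y]\le2^y/y!$. Merge sort takes $O(1+\ln Y_j!)$ time on bucket $j$, and
\[
\E\exp\bigl(\tfrac12\ln Y_j!\bigr)\le c_1:=\sum_{y\ge0}\frac{2^y}{\sqrt{y!}}<\infty .
\]
Markov's inequality gives $\Pr[\sum_j\ln Y_j!>t]\le c_1^{\mu+2}e^{-t/2}$. Thus $\sum_j\ln Y_j!=O(\mu+\log n)$ w.h.p.
\end{proof}

\end{document}
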